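# Source sink flows with arbitrary batch sizes: a quasi-polynomial approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of sending an integer demand $d$ from a source to a sink in a directed graph of size $n$, where every arc has its own integer batch sizes, batch prices and flow cost. A shortest path gives a 2-approximation. We give a deterministic algorithm that routes the whole demand, exceeds no purchased capacity, and costs at most $1+\varepsilon$ times the optimum. Apart from a polynomial factor, it runs in time $2^{(\log nd)^{c}}$ with $c=2^{O(1/\varepsilon)}$. It is thus a quasi-polynomial approximation scheme when $d$ is quasi-polynomially bounded, and it applies to all nondecreasing subadditive arc costs. We also show that, under the Exponential Time Hypothesis, the exponent $c$ must be $\Omega(1/\sqrt\varepsilon)$, even if $d\le n$, the graph is acyclic and there are no flow costs.

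*Keywords:* network loading; subadditive costs; approximation scheme

## 1. Introduction

The multi-facility, one-commodity (MFOC) network design problem is defined on a directed graph $G=(V,A)$ with source $s$, sink $t$ and integer demand $d\ge1$. Each arc $a$ has a flow cost $p_a\ge0$ and a list of facilities. Facility $i$ provides capacity in batches of integer size $C_a^i$, at a price $w_a^i\ge0$ per batch. We seek the cheapest way to buy capacity and send $d$ units from $s$ to $t$.

Flows may be taken to be integer, and carrying $x$ units on $a$ costs
$$c_a(x)=p_ax+\min\Big\{\sum_i w_a^iy_i:\ \sum_iC_a^iy_i\ge x,\ y\ge0\text{ integer}\Big\}.$$
This function vanishes at 0, is nondecreasing, and is subadditive: $c_a(x+x')\le c_a(x)+c_a(x')$. Our algorithm uses only these three properties.

Magnanti and Mirchandani [13] studied up to three facility types without flow costs. Chopra, Gilboa and Sastry [5] treated one batch size $C$ with flow costs, and the two sizes 1 and $C$ without them. For both they proved NP-hardness and gave an exact algorithm that is polynomial for bounded $d/C$. Shortest paths are nearly optimal when $d/C$ is large, so both problems have approximation schemes.

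This case distinction is not available when batch sizes vary between arcs, since the demand may be large for some arcs and small for others. The best ratio we know of for that setting is 2, noted by Chakrabarty, Chekuri, Khanna and Korula [4] for single pair capacitated network design with multiple copies of arcs. Work on buy-at-bulk design, such as that of Gholami and Hajiaghayi [10], allows subadditive costs and many pairs, but its ratios leave constant factors unresolved.

In this paper we show that every ratio above 1 can be attained in time quasi-polynomial in $n$ and $d$, where $n=|V|+|A|$. The running time is $2^{(\log nd)^{c}}$ times a polynomial in the input length, with $c=2^{O(1/\varepsilon)}$ for ratio $1+\varepsilon$. There is no restriction on the graph, the prices or the number of batch sizes. The main step is a structural result: some near-optimal solution consists of paths that can be arranged along a line so that only polylogarithmically many cross any point.

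We also show that a running time of this form is necessary under the Exponential Time Hypothesis (ETH), which implies that 3SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ [12]. Even for $d\le n$, the exponent $c$ must be $\Omega(1/\sqrt\varepsilon)$. This excludes a polynomial scheme, and also any scheme with running time $n^{g(\varepsilon)(\log n)^{O(1)}}$. We do not determine the exact growth of $c$.

Section 2 contains the lower bound. Section 3 proves the structural result. Section 4 derives the algorithm and an extended formulation.

We use standard facts on network flows [1]. For $X\subseteq V$, let $\delta^+(X)$ and $\delta^-(X)$ be the arcs leaving and entering $X$, and let $\delta(X)$ be their union. We write $y(D)=\sum_{a\in D}y_a$. Logarithms have base 2, we assume $n\ge4$, and $Z^*$ denotes the optimal cost.

## 2. A lower bound for MFOC

We transform Vertex Cover into MFOC. Batch sizes that grow rapidly keep different parts of the construction apart, a device familiar from hardness proofs such as [6]. The point here is that $hL$ scales of size suffice to encode $L^h$ edges.

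**Proposition 2.1.** *Fix an integer $h\ge1$. Let $\Gamma$ be a graph with $m\ge2$ edges, no isolated vertices and vertex cover number $\mathrm{vc}$, and let $L=\lceil m^{1/h}\rceil$. In polynomial time one can construct an acyclic instance of MFOC, with one facility per arc and no flow costs, such that $\log(nd)=O(m^{1/h}\log m)$ and*
$$Z^*=hL(4h+9)+\frac{\mathrm{vc}}{9L^{h-1}}.\tag{1}$$

**Proof.** Put $k=h+1$, $Z=14h^2L$, $R=4(k+1)ZL^{2h}$ and $d=R^{hL+1}$. The right side of (1) is at most $Z$.

There are levels $i=1,\dots,hL$. Level $i=(j-1)L+l$, where $1\le l\le L$, belongs to phase $j$. For this level put
$$K_i=L^{j-1},\qquad S_i=\sum_{i'\le i}(k+1)K_{i'}R^{i'}\le2(k+1)L^hR^i,$$
and let $S_0=0$. A *costless* arc has batch size $d$ and price 0.

The *spine* is a path $s=v_1,\dots,v_{hL+1}=t$. Its arc $(v_i,v_{i+1})$ has batch size $d-S_i$ and price $2k+3$.

For every phase $j$ and every word $\xi\in\{1,\dots,L\}^{j-1}$ there is a *track* with nodes $y_{\xi,0},\dots,y_{\xi,L}=t$. At level $i=(j-1)L+l$ this track has a gadget. The gadget consists of a new node $x$, a costless arc $(x,y_{\xi,l-1})$, and the following three arcs.

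| Arc | Batch size | Price |
|---|---|---|
| feeder $(v_i,x)$ | $(k+1)R^i$ | $(k+1)/K_i$ |
| track arc $(y_{\xi,l-1},y_{\xi,l})$ | $kR^i+S_{i-1}$ | $k/K_i$ |
| branch $(x,y_{\xi l,0})$ | $R^i$ | $1/K_i$ |

The branches of phase $h$ end in $L^h$ nodes, called leaves. Assign a distinct leaf to each edge of $\Gamma$, and join it by costless arcs to nodes representing the two ends of that edge. Join the other leaves to $t$ by costless arcs. Each vertex of $\Gamma$ has an arc to $t$ with batch size $d$ and price $1/(9L^{h-1})$.

To attain the value in (1), buy one batch on every spine and gadget arc, and on the arcs of a minimum vertex cover. Each feeder of level $i$ carries $(k+1)R^i$ units, of which $R^i$ take the branch. This is feasible because the feeders of lower levels carry only $S_{i-1}$ units in total.

Conversely, take an optimal solution with no batches on unused arcs. It has at most $ZL^h$ batches on feeders, track arcs and branches. Hence the capacity of all feeders below level $i$, plus all the terms $S_{i-1}$ bought on track arcs of level $i$, is less than $R^i$. Likewise all feeders together carry less than $d$, so every spine arc is used.

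Let $e_i$ be the cost of spine arc $i$ and the gadgets of level $i$, less $4k+5$. Let $\phi_j$ be the fraction of branches of phase $j$ that are unused, with $\phi_0=0$. We claim that, for a level $i$ in phase $j$, we have $e_i\ge0$ and the fraction of unused branches at that level is at most
$$(1+1/h)\phi_{j-1}+3e_i.\tag{2}$$

If the spine arc has two or more batches, then $e_i\ge1$ and the claim holds. Otherwise the feeders of levels up to $i$ carry at least $S_i$ units. Write $K=K_i$, and let $n_1,n_2,n_3$ be the numbers of batches on the feeder, track arc and branch of a gadget. The capacity estimate above and integrality give
$$\sum\min\{(k+1)n_1,\ kn_2+n_3\}\ge(k+1)K,$$
where the sum is over the gadgets of the level. It follows that
$$Ke_i\ge\sum|(k+1)n_1-kn_2-n_3|\qquad\text{and}\qquad Ke_i\ge\sum n_1-K.$$

Call a gadget balanced if $(k+1)n_1=kn_2+n_3$. We count three kinds of gadget.

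- There are $N_1\le Ke_i$ unbalanced gadgets.
- There are $N_2$ balanced gadgets with $n_1=0$. The track arc of such a gadget is unused, and so is the branch leading to its track. Thus $N_2\le\phi_{j-1}K$. This also holds in phase 1, where the only gadget has $n_1\ge1$.
- There are $N_3$ balanced gadgets with $n_1\ge1$ and $n_3=0$. In these $k$ divides $n_1$, so $n_1\ge h+1$.

Now $\sum n_1\ge K-N_1-N_2+hN_3$, so $hN_3\le N_1+N_2+Ke_i$. At most $N_1+N_2+N_3$ branches are unused, which gives (2).

Let $\bar e=\sum_ie_i$. Averaging (2) over each phase and iterating gives $\phi_h\le9\bar e/L$. The vertices bought cover every edge whose leaf receives flow. They therefore number at least $\mathrm{vc}-9L^{h-1}\bar e$. The spine and the gadgets cost $hL(4h+9)+\bar e$, and (1) follows. □

**Theorem 2.1.** *Assume ETH. There is a constant $c_0>0$ such that, for every sufficiently small fixed $\varepsilon>0$, MFOC has no $(1+\varepsilon)$-approximation with running time $2^{(\log n)^{c_0/\sqrt\varepsilon}}$. This holds for acyclic graphs with one facility per arc, no flow costs and $d\le n$.*

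**Proof.** By [2, 15], there are constants $\alpha,\eta>0$ and a polynomial reduction with the following properties. It maps a 3SAT formula with $N$ clauses to a graph with $m\le N^\alpha$ edges and an integer $\kappa$. If the formula is satisfiable then $\mathrm{vc}\le\kappa$, and otherwise $\mathrm{vc}>\kappa+\eta m$.

Apply Proposition 2.1 with $h=\lfloor\sqrt{\eta/(252\varepsilon)}\rfloor$. For large $m$ we have $L^h\le2m$, so the two cases differ in $Z^*$ by more than $\eta L/18$. Since $\varepsilon Z^*\le14\varepsilon h^2L\le\eta L/18$, a $(1+\varepsilon)$-approximation distinguishes them.

Add $d$ isolated nodes. Then $d\le n$ and $\log n=O(N^{\alpha/h}\log N)$. A running time of $2^{(\log n)^c}$ with $1\le c<h/\alpha$ would contradict ETH. □

**Remark 2.1.** With $h=1$ and no added nodes, the reduction shows that some ratio above 1 is NP-hard to attain when $d$ is written in binary. A bound on $d$ is therefore needed for a quasi-polynomial scheme, unless NP has quasi-polynomial algorithms.

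## 3. Structure of near-optimal solutions

From now on each $c_a$ is any nondecreasing subadditive function on $\{0,\dots,d\}$ with $c_a(0)=0$. Setting $c_a(x)=c_a(d)$ for $x>d$ preserves these properties.

A *routing* is a family of directed paths, called *links*, with positive integer amounts $x_P$ that add up to an acyclic $s$–$t$ flow of value $d$. A link may begin and end anywhere. The cost of the routing is $\sum_P\sum_{a\in P}c_a(x_P)$, so each link pays separately. It has *cutwidth* at most $K$ if the nodes can be ordered so that every prefix contains exactly one end of at most $K$ links.

Our aim is a cheap routing of small cutwidth. Fix an optimal acyclic integer flow $f$, delete the arcs with $f_a=0$, and put $w_a=c_a(f_a)$. Then $w(A)=Z^*$ and
$$c_a(x)\le w_a\lceil x/f_a\rceil.\tag{3}$$

Sampling a few paths from $f$ does not suffice, since an arc that is slightly overloaded may double in cost. The ceiling in (3) is harmless only on arcs that are rarely used. We therefore protect a set of arcs from overload and sample on the others. The arcs that the sample is likely to use are then protected too, and the construction is repeated. In one of about $2/\varepsilon$ rounds, the newly protected arcs are cheap enough to be paid for twice.

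Let $\Lambda\ge8\log(nd)$ be an integer exceeding a sufficiently large absolute constant, and put $\gamma=\Lambda^{-2}$. The *scales* are the $\Lambda$ largest powers of two not exceeding $d$; some are less than 1. Constants in $O(\cdot)$ are absolute in this section.

### 3.1. Layouts and sampling

Let $D$ be a set of arcs of a digraph on $V$. The other arcs are called *inner*. The node sets of the connected components formed by the inner arcs, ignoring direction, are the *blocks* of $D$.

A *layout* of $D$ maps $V$ to a linearly ordered set and is constant on each block. An arc *spans* each value in the closed interval between the values of its ends. For arc weights $\omega\ge0$, let $\mathrm{wd}(D,\omega)$ be the minimum, over layouts, of the largest weight of arcs of $D$ spanning one value. In particular, the arcs of $D$ incident with one block weigh at most $\mathrm{wd}(D,\omega)$.

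**Lemma 3.1.**

(a) *We have $\mathrm{wd}(D\cup D',\omega)\le\mathrm{wd}(D,\omega)+\mathrm{wd}(D',\omega')$, where $\omega'$ is zero on $D$ and equals $\omega$ elsewhere.*

(b) *Suppose each block of $D$ is given a chain of subsets $X$, and the inner arcs of each $\delta(X)$ weigh at most $b$. Adding all these arcs to $D$ increases $\mathrm{wd}(D,\omega)$ by at most $2b$.*

**Proof.** For (a), combine the two layouts lexicographically. An arc of $D$ that spans $(\tau,\tau')$ spans $\tau$ in the first layout. An arc of $D'\setminus D$ that spans it spans $\tau'$ in the second.

For (b), refine the layout of $D$, first by the name of a node's block and then by the number of chain sets containing the node. The added arcs that span one value all cross one of two consecutive sets of a single chain. □

If $N$ is Poisson with mean $\lambda$, Markov's inequality applied to $e^{\pm\gamma N}$ gives
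$$\Pr\big(|N-\lambda|>\gamma\lambda+x\big)\le2e^{-\gamma x}.\tag{4}$$
The next lemma is a form of the connectivity-based sampling of Benczúr and Karger [3] and Fung, Hariharan, Harvey and Panigrahi [9]. We include a proof for ordered pairs.

**Lemma 3.2.** *Let $z\ge0$ be edge weights on $V$. Consider a family of ordered pairs of nodes such that $z(\delta(X))\ge1$ whenever $X$ separates a pair. Draw each pair an independent Poisson number of times. Let $N(X)$ count the draws directed out of $X$, and let $\lambda(X)$ be its mean. With probability at least $1-e^{-\Lambda}$, every $X\subseteq V$ satisfies*
$$|N(X)-\lambda(X)|\le\gamma\lambda(X)+\Lambda^4z(\delta(X)).$$

**Proof.** For any nonnegative edge lengths, some forest joins all the pairs and has length at most twice that of the fractional solution $z$ [11]. By the minimax theorem, some random forest joins all the pairs and contains each edge $e$ with probability at most $2z_e$.

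Let $i\ge1$ be an integer and suppose $z(\delta(X))\le2i$. With probability at least $1/2$, at most $8i$ forest edges cross $X$. These edges, oriented out of $X$, determine which pairs are directed out of $X$. By averaging over the forest, at most $2(2n)^{8i}$ sets of pairs arise from such sets $X$.

Apply (4) to each of them with $x=i\Lambda^4$. The total failure probability is at most $\sum_i4(2n)^{8i}e^{-i\Lambda^2}\le e^{-\Lambda}$. For a set $X$ that separates a pair, take $i=\lfloor z(\delta(X))\rfloor$. □

### 3.2. Creating slack on protected arcs

A *shortcut* $e$ is a new arc from the first to the last node of a directed path $P_e$ of $G$. Its capacity $u_e\ge1$ is a scale, and its *price* is $\sum_{a\in P_e}w_a\lceil u_e/f_a\rceil$. Put $f_e=0$ for shortcuts and $u_a=f_a$ for $a\in A$. Adding shortcuts leaves the graph acyclic.

Let $F\subseteq A$ and let $E$ be a set of shortcuts. The arcs of $F\cup E$ are *rigid*, and those of $A\setminus F$ are *soft*. At scale $q$, a rigid arc is *thick* if $u_a\ge q$ and *thin* otherwise. Let $T_q$ consist of $s$, $t$ and the ends of the thick arcs of $F$. Define
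$$\omega_q(a)=\begin{cases}1&\text{if $a$ is rigid and thick},\\ u_a/q&\text{otherwise},\end{cases}$$
$$\rho_q(X)=\sum_{a\in A\cap\delta^-(X)}\min\{1,f_a/q\}+|\{e\in E\cap\delta^+(X):u_e\ge q\}|.$$
Both are nonincreasing in $q$. The second measures the residual capacity out of $X$ at scale $q$.

We call $(F,E)$ a *frame of size $W$* if each shortcut $e$ has both ends in $T_{u_e}$ and the following hold at every scale $q$.

**(F1)** Some $D_q\subseteq A\cup E$ contains all rigid arcs with $u_a<2q$ and has $\mathrm{wd}(D_q,\omega_q)\le W$.

**(F2)** There is a vector $z^q\ge0$ on $A\cup E$ that is at least 1 on every thick rigid arc. It satisfies $z^q(\delta(X))\ge1$ whenever $X$ splits $T_q$, and
$$z^q(\delta(X))\le W(1+\rho_q(X))\quad\text{for all }X\subseteq V.$$

The pair $(\emptyset,\emptyset)$ is a frame of size $\Lambda$. To see this, take $D_q=\emptyset$ and $z^q=f/d$, and use $f(\delta(X))\le d+2f(\delta^-(X))$.

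In Propositions 3.1–3.4 we fix a frame of size $W$, where $\Lambda\le W\le2^{\sqrt\Lambda}$. We first show that each rigid arc either lies in a small cut or can be given slack.

**Proposition 3.1.** *There are a number $U=W^{O(1)}$, a real flow $f'$ of value $d$ on $A\cup E$, and sets $D_q$ increasing with $q$, with the following properties. Here $\sigma_a=|f'_a-f_a|$ on rigid arcs and $\sigma_a=0$ on soft arcs.*

(i) *Soft arcs have $|f'_a-f_a|\le f_a/\Lambda$. Rigid arcs have $0\le f'_a\le u_a$ and $\sigma_a\le u_a/4$.*

(ii) *Every rigid arc outside $D_q$ has $u_a\ge2q$ and $\sigma_a\ge q/U$.*

(iii) *We have $\mathrm{wd}(D_q,\omega_q)\le U$, and $D_q=A\cup E$ at the largest scale.*

**Proof.** Fix $q$ and start with the set $D_q$ of (F1). Temporarily reverse the arcs of $F$. Consider circulations $h$ on the inner arcs, with $0\le h_a\le q$ on rigid arcs and $|h_a|\le f_a$ on soft arcs. Choose one that minimizes
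$$\sum_{a\text{ inner and rigid}}\max\{0,\ q/(2W)-h_a\}.$$
The optimality conditions for convex cost flows give potentials $\pi$ with these properties for each inner arc $a=(v,v')$.

- If $\pi(v')>\pi(v)$, then $h_a$ is at its upper bound.
- If $\pi(v')<\pi(v)$, then $h_a=-f_a$ for a soft arc, and $h_a\le q/(2W)$ for a rigid arc.
- If $\pi(v')=\pi(v)$ and $a$ is rigid, then $h_a\ge q/(2W)$.

In each block $R$ take the chain of sets $X=\{v\in R:\pi(v)\le\tau\}$. Let $k^+$ and $k^-$ count the inner rigid arcs that leave and enter $X$ in the temporary orientation. Let $\phi$ be the $\omega_q$-weight of the inner soft arcs of $\delta(X)$.

Conservation of $h$ gives $k^++\phi\le k^-/(2W)$. Also $\rho_q(X)\le W+k^++\phi$, since the arcs of $D_q$ contribute at most $W$. By (F2),
$$k^-\le W\big(1+W+k^-/(2W)\big).$$
Thus $k^-+k^++\phi=O(W^2)$. Add to $D_q$ every inner arc whose ends have different potentials. By Lemma 3.1(b), its width is now $O(W^2)$.

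Let $h^q$ be this circulation in the original orientation, and set $f'=f+\gamma\sum_qh^q$. Every $h^q$ is nonpositive on $F$ and nonnegative on $E$. On a rigid arc the total change is at most $\gamma\sum_{q\le u_a}q\le2\gamma u_a$, and outside $D_q$ it is at least $\gamma q/(2W)$. On a soft arc it is at most $\gamma\Lambda f_a$. This proves (i) and (ii).

Finally replace $D_q$ by $\bigcup_{q'\le q}D_{q'}$, using Lemma 3.1(a). At the largest scale all rigid arcs are already included. A topological order of $G$ lets us add the remaining arcs with additional width at most $2d/q\le4$. □

### 3.3. Decomposing the soft flow by scale

We next split the soft flow into paths and give each path a scale at which it can safely be sampled. For paths with weights $\mu_P$, let $\mu^+(X)$ be the weight of those that start in $X$ and end outside it. Put $\mu^-(X)=\mu^+(V\setminus X)$.

**Proposition 3.2.** *There are values $g_a$ on the rigid arcs, directed paths $P$ of soft arcs with weights $\mu_P>0$ and scales $q_P$, and sets $D_q^*\supseteq D_q$ with $\mathrm{wd}(D_q^*,\omega_q)=W^{O(1)}$, such that the following hold.*

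(i) *Rigid arcs have $|g_a-f'_a|\le\sigma_a/2$. Soft arcs have $\sum_{P\ni a}\mu_P\le(1+4/\Lambda)f_a$.*

(ii) *If $s\in X$ and $t\notin X$, then $g(\delta^+(X))-g(\delta^-(X))+\mu^+(X)-\mu^-(X)>d-1$.*

(iii) *If $X$ separates the ends of $P$, then $U\sigma(\delta(X))+8\mu^+(X)+8\mu^-(X)\ge q_P$.*

(iv) *Let $q(a)$ be the least scale with $a\in D_q^*$. Soft arcs have $\sum_{P\ni a}\mu_P/q_P\le6f_a/q(a)$.*

**Proof.** We process the scales from largest to smallest. We maintain values $g$, a family of *fixed* paths, and a remainder $r\ge0$ on the soft arcs. Let $\ell$ be the sum of $r$ and the flow on the fixed paths. Initially $g$ and $r$ agree with $f'$, and no path is fixed.

At the start of scale $q$ the following will hold:

- $g+\ell$ is a flow of value $d$;
- $\ell\le(1+4/\Lambda)f\le2f$, and $|g_a-f'_a|\le\sigma_a/2$ on rigid arcs;
- $g=f'$ on the rigid arcs of $D_q$;
- fixed paths avoid $D_q$ and have both ends in $T_q$.

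*Step 1: fixing paths.* Decompose $r$ into weighted *loose* paths, each from a node with positive net outflow in $r$ to a node with positive net inflow. Consider a block $R$ of $D_q$. A loose or fixed path that meets $R$ is *regular* if it avoids $D_q$ and has both ends in $T_q$.

The irregular paths meeting $R$ weigh at most $4Uq$. Indeed, those that use $D_q$ use an arc of $D_q$ incident with $R$, so they weigh at most $2Uq$. At a node outside $T_q$, any imbalance of $r$ is balanced by thin rigid arcs. The thin rigid arcs incident with $R$ have total capacity at most $Uq$, which accounts for at most another $2Uq$.

Partition $T_q\cap R$ by repeated splitting, as in the strong components of [3]. Split a part in two whenever no inner rigid arc joins the two sides and the regular paths between them weigh less than $q/4$. Suppose this ends with $m$ parts. The regular paths between different parts then weigh at most $mq/4$.

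To bound $m$, view each loose or fixed path as a single arc. Together with $g$, these arcs form an acyclic $s$–$t$ flow. Every node of $T_q\setminus\{t\}$ has outflow at least $q/2$, because $d\ge q$ and $g_a\ge f_a/2$ on $F$. So at least $q/2$ units leave each part that does not contain $t$. At most $U$ parts are left by a thick rigid arc, since such an arc belongs to $D_q$. Counting the flow out of the other parts gives
$$(m-U-1)q/2\le mq/4+4Uq+Uq.$$
Hence $mq/4\le6Uq$.

Fix, with $q_P=q$, every regular loose path whose ends lie in one part, and remove it from $r$. The remaining loose paths that meet $R$ weigh at most $10Uq$. If $q$ is the smallest scale, stop.

*Step 2: spreading the remainder.* Build an auxiliary network on $R$ with positive arc weights $\beta$. It contains

- each inner soft arc $a$, with weight $f_a$;
- two opposite arcs for each inner rigid arc $a$, with weight $\sigma_a$;
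- two opposite arcs between the ends of each fixed path $P$ in $R$, with weight $\mu_P$.

Restrict $r$ to this network, with value zero on the opposite pairs. Its total supply is at most $12Uq$: at most $10Uq$ starts in $R$, and at most $2Uq$ arrives through $D_q$.

Consider the flows $x$ that have the same supplies and demands and satisfy $0\le x\le r+\gamma\beta$. Choose one for which the list of ratios $x_a/\beta_a$, in decreasing order, is lexicographically least (compare [14]).

Replace $r$ by $x$ on the inner soft arcs. Add the net flow on each opposite pair to the corresponding $g_a$ or $\mu_P$. This preserves flow conservation. It changes $g_a$ by at most $\gamma\sigma_a$ and $\mu_P$ by at most $\gamma\mu_P$, and it increases $\ell_a$ by at most $3\gamma f_a$. Since there are $\Lambda$ scales, the invariants and (i) hold. Each $\mu_P$ also stays within a factor 2 of its initial value.

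*Step 3: cuts through the heavily used arcs.* Let $q'\ge q$ be a scale and put $\theta=\gamma q/q'$. Form a digraph that contains each auxiliary arc with $x_a<\theta\beta_a$ and the reverse of each auxiliary arc with $x_a>0$.

If $x_a>\theta\beta_a$, the ends of $a$ lie in different strong components of this digraph. Otherwise we could push a little flow around a cycle through the reverse of $a$. That would lower the ratio of $a$ and raise only ratios below $\theta$, contrary to the choice of $x$.

Order the strong components so that no arc leaves a prefix. The prefixes form a chain of sets $X\subseteq R$, and each arc with $x_a>\theta\beta_a$ crosses one of them. Auxiliary arcs leaving $X$ have $x_a\ge\theta\beta_a$, and those entering $X$ have $x_a=0$. Therefore
$$\beta(\delta^+(X))\le12Uq/\theta=Jq',\qquad\text{where }J=12U/\gamma.\tag{5}$$

By (5), and including those in $D_q$, the soft arcs leaving $X$ carry at most $2Jq'$ in $f$. To bound the soft arcs entering $X$, compare $f'$ with $g+\ell$ just before the update of Step 2. These flows have the same net outflow from $X$. By (5), the fixed paths and the differences $g_a-f'_a$ together contribute at most $Jq'$ in absolute value. The loose paths contribute at most $10Uq\le Jq'$.

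The net outflow of $f'$ on soft arcs is thus at least $-2Jq'$. Since $f/2\le f'\le2f$ on soft arcs, those entering $X$ carry at most $12Jq'$ in $f$. Finally, (5) and Proposition 3.1(ii) show that $\delta(X)$ has at most $JU$ rigid arcs outside $D_{q'}$. Hence
$$\omega_{q'}(\delta(X)\setminus D_{q'})\le J(14+U).$$

Let $D_{q'}^*$ consist of $D_{q'}$ and all arcs crossing these chains, over all blocks and all scales $q\le q'$ at which Step 2 was performed. Each block of $D_{q'}$ lies in a block of $D_q$. We can therefore intersect the chains with the current blocks and apply Lemma 3.1(b) once for each $q$. This gives the required width.

*Conclusion.* The final loose paths weigh at most $10Un\cdot2d\,2^{-\Lambda}<1$, which proves (ii).

A set that separates the ends of $P$ splits the part in which $P$ was fixed. It is then crossed either by a rigid arc with $\sigma_a\ge q_P/U$, or by paths within that part of weight at least $q_P/4$. Those paths were all fixed by the end of that step, and they keep at least half their weight. This proves (iii).

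Statement (iv) is immediate if $q(a)$ is the smallest scale. Otherwise put $q'=q(a)/2$. Paths of scale at least $q'$ contribute at most $2f_a/q'$ to the sum. Since $a\notin D_{q'}^*$, Step 2 at any scale $q\le q'$ leaves $r_a\le\gamma f_aq/q'$. Paths of scale $q/2$ therefore contribute at most $4\gamma f_a/q'$. The total is at most $3f_a/q'$. □

### 3.4. Rounding to a routing

Put $S=8U\Lambda^7$ and $M=6S/\gamma$, and define
$$B=\{a\in A\setminus F:\ q(a)\le Mf_a\}.$$

**Proposition 3.3.** *There is a routing of cutwidth $W^{O(1)}$ and cost at most*
$$(1+O(1/\Lambda))Z^*+w(B)+\mathrm{price}(E).$$

**Proof.** Draw each path $P$ of Proposition 3.2 an independent Poisson number of times, with mean $S\mu_P/q_P$. Give each draw capacity $q_P/((1-2\gamma)S)$. By Proposition 3.2(iv), the expected number $\lambda_a$ of draws through a soft arc satisfies
$$\lambda_a\le6Sf_a/q(a).\tag{6}$$
In particular, $\lambda_a\le\gamma$ outside $B$.

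*Feasibility.* Apply Lemma 3.2 to the paths of each scale $q$, with $z=(U\sigma+8\mu)/q$. Here every path is regarded as an edge between its ends, and Proposition 3.2(iii) supplies the hypothesis. Sum over the scales. Except with probability $\Lambda e^{-\Lambda}$, for every $X$ the draws directed out of $X$ have capacity at least
$$\frac{(1-\gamma)\mu^+(X)-\gamma\big(\sigma(\delta(X))+\mu^+(X)+\mu^-(X)\big)}{1-2\gamma}\ \ge\ \mu^+(X)-\mu^-(X)-\tfrac12\sigma(\delta(X)).$$
Every rigid arc has $\sigma_a/2\le g_a\le u_a-\sigma_a/2$. So the rigid arcs leaving $X$ have capacity at least
$$g(\delta^+(X))-g(\delta^-(X))+\tfrac12\sigma(\delta(X)).$$
By Proposition 3.2(ii), the draws and rigid arcs together give every $s$–$t$ cut a capacity greater than $d-1$.

*Cutwidth.* Give each arc $a$ the weight $\omega_{q(a)}(a)$, and combine the sets $D_q^*$ in increasing order of $q$ by Lemma 3.1(a). After breaking ties, we obtain an order of $V$ in which every prefix cut weighs at most some $Y=W^{O(1)}$. Rigid arcs have $q(a)\le u_a$, and hence weight 1. By (6), the sum of $\lambda_a$ over the soft arcs of a prefix cut is at most $6SY$.

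A single draw may cross a cut many times, so we use the dyadic intervals of this order. Every node lies in at most $\Lambda$ of them, and every prefix is a union of at most $\Lambda$ of them. Put $\tau=12SY\Lambda/\gamma$. Call a node *bad* for a draw if it lies in a dyadic interval $I$ such that the draw has more than $\tau$ arcs in $\delta(I)$. The set $\delta(I)$ lies in two prefix cuts. Hence the expected number of draws for which a given node is bad is at most $\gamma$.

Cut each draw into pieces at all its interior nodes that are not bad. Each piece inherits the capacity of the draw. Merge the pieces that consist of the same single arc, adding their capacities. The resulting pieces are links. So are the arcs of $F$ and the paths $P_e$ for $e\in E$, with capacities $u$.

Round all link capacities up to integers. Cutting and merging do not lower the capacity of any cut, so the links support an integer flow of value $d$. This flow is our routing.

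A prefix separates the ends of at most $\Lambda\tau+2$ pieces of one draw. Apart from the first and last pieces, each such piece has an end that is not bad in one of the intervals $I$ forming the prefix. It then contains one of the at most $\tau$ arcs of the draw in $\delta(I)$.

By (4), except with probability $2ne^{-\Lambda^2}$, each prefix cut is used by at most $12SY+\Lambda^4$ draws. The cutwidth is then at most $Y+(12SY+\Lambda^4)(\Lambda\tau+2)=W^{O(1)}$.

*Cost.* The rigid links cost at most $w(F)+\mathrm{price}(E)$. By (3) and the integrality of $f_a$, a link with capacity $y$ before rounding pays at most $w_a(y/f_a+1)$ on arc $a$.

A soft arc $a$ forms a single-arc piece with probability at most $\min\{1,\lambda_a\}$. It lies in a longer piece only if one of its ends is bad, so the expected number of such pieces is at most $2\gamma$. The expected payment of the pieces on $a$ is therefore at most
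$$w_a\left(\frac{1+4/\Lambda}{1-2\gamma}+\min\{1,\lambda_a\}+2\gamma\right).$$
Sum over the soft arcs. The events required for feasibility and cutwidth hold together with probability at least $1-\gamma$, and conditioning on them gives the stated bound. □

### 3.5. Enlarging the frame

We now make the arcs of $B$ rigid. Property (F2) is restored by buying a sparse random family of shortcuts.

**Proposition 3.4.** *There is a frame $(F\cup B,E')$ of size $W^{O(1)}$ with $\mathrm{price}(E')\le\mathrm{price}(E)+Z^*/\Lambda$.*

**Proof.** Here $T_q$, $\omega_q$, $\rho_q$ and $z^q$ refer to the old frame. Put
$$\hat D_q=\bigcup_{q'\le2Mq}D_{q'}^*,\qquad B_q=\{a\in B:q\le f_a<2q\}.$$
The set $\hat D_q$ contains every arc of $F\cup E\cup B$ with $u_a<2q$. For $q'\le2Mq$ we have $\omega_q\le2M\omega_{q'}$. So Lemma 3.1(a) gives $\mathrm{wd}(\hat D_q,\omega_q)\le Q$ for some $Q=W^{O(1)}$ with $Q\ge1$.

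Decompose $f$ into $s$–$t$ paths and cut them at the nodes of $T_q$. Call a piece a *$q$-ear* if it contains an arc of $B_q$. Give it weight $\nu_P$ equal to its flow divided by $q$. Let $y_a^q$ be the weight of the $q$-ears through $a$, so that $y_a^q\ge1$ on $B_q$.

An arc of $F$ that is thick at scale $q$ forms a piece by itself, and so lies in no $q$-ear. Hence $y^q\le\omega_q$. Every $q$-ear uses $\hat D_q$, so the $q$-ears meeting one block of $\hat D_q$ weigh at most $Q$. It follows that
$$y_a^q\le Q\min\{1,f_a/q\}.\tag{7}$$

Put $\zeta=\gamma/(4Q)$. Draw each $q$-ear an independent Poisson number of times, with mean $\zeta\nu_P$. Each draw becomes a shortcut of capacity $q$. Let $E_q$ be the set of these shortcuts, and let $E'=E\cup\bigcup_qE_q$. By (7), the expected added price is at most $2\zeta Q\Lambda Z^*=Z^*/(2\Lambda)$. The price bound thus holds with probability at least $1/2$.

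*Property (F1).* Add to $\hat D_q$ each new shortcut whose ear uses an arc of $\hat D_q$, and keep the same layout. This includes every new shortcut of capacity at most $q$. Each shortcut not added has both ends in one block.

If an added shortcut spans a value, then so does some arc of $\hat D_q$ on its ear. By (7),
$$\min\{1,q'/q\}\,y_a^{q'}\le Q\min\{1,f_a/q\}\le Q\omega_q(a).$$
The added shortcuts spanning one value therefore have expected weight at most $\zeta\Lambda Q^2\le Q$. Apply (4) for each $q$, each $q'$ and each of the at most $n$ values in the layout. Except with probability $e^{-\Lambda}$, all widths are at most $3Q+\Lambda^5$. Making $B$ rigid only lowers its weights, so (F1) holds.

*Property (F2).* Use the vector
$$z^q+\sum_{q'\ge q}\big(y^{q'}+\chi_{E_{q'}}\big),$$
where $\chi$ denotes an incidence vector. It is at least 1 on each thick rigid arc of the new frame.

Suppose $X$ splits the new set $T_q$ but not the old one. Then for some $q'\ge q$ it separates an end of an arc $a\in B_{q'}$ from all of $T_{q'}$. Every $q'$-ear through $a$ crosses $X$, so $y^{q'}(\delta(X))\ge1$.

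For the upper bound, let $\rho'_q\ge\rho_q$ be the function of the new frame. Fix $q'\ge q$ and $X$. Let $\nu^+$ and $\nu^-$ be the weights of the $q'$-ears that go from $X$ to its complement and in the opposite direction. By (7), the definitions and the old property (F2),
$$\nu^-\le y^{q'}(\delta^-(X))\le Q\rho'_q(X),\qquad y^{q'}(\delta^+(X))\le y^{q'}(\delta^-(X))+\nu^+,$$
$$|E_{q'}\cap\delta^+(X)|\le\rho'_q(X),\qquad z^{q'}(\delta(X))\le W(1+\rho'_q(X)).$$
The ends of the $q'$-ears lie in $T_{q'}$, so Lemma 3.2 applies with $z^{q'}$. Except with probability $\Lambda e^{-\Lambda}$, for all $q'$ and $X$ we have
$$\zeta\nu^+\le2|E_{q'}\cap\delta^+(X)|+2\Lambda^4z^{q'}(\delta(X)),$$
$$|E_{q'}\cap\delta^-(X)|\le2\zeta\nu^-+\Lambda^4z^{q'}(\delta(X)).$$
Together these inequalities bound the new vector on $\delta(X)$ by $W^{O(1)}(1+\rho'_q(X))$. All the required events hold simultaneously with positive probability. □

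**Theorem 3.1.** *For $0<\varepsilon\le1$ there is a routing of cost at most $(1+\varepsilon)Z^*$ and cutwidth at most $(\log nd)^{2^{O(1/\varepsilon)}}$.*

**Proof.** Let $k=\lceil2/\varepsilon\rceil$ and $\Lambda=2^{Ck}\lceil\log nd\rceil$, for a sufficiently large absolute integer $C$. Start with the empty frame and apply Proposition 3.4 $k$ times. All frames have size at most $\Lambda^{2^{O(k)}}$, which is below $2^{\sqrt\Lambda}$ by the choice of $C$. Their shortcuts have price at most $kZ^*/\Lambda$.

The $k$ sets $B$ are disjoint, so one of them has $w(B)\le\varepsilon Z^*/2$. Apply Proposition 3.3 to the frame that produced it. The routing costs at most $(1+\varepsilon/2+O(k/\Lambda))Z^*\le(1+\varepsilon)Z^*$. Its cutwidth is $\Lambda^{2^{O(k)}}=(\log nd)^{2^{O(k)}}$. □

## 4. An approximation scheme for MFOC

The random choices above only prove that a good routing exists. The algorithm is a single shortest path computation. It follows the auxiliary graph method of [5], with states that record signed imbalances in place of the positions of a fixed set of paths. Related methods for directed Steiner networks appear in [7, 8].

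For an integer $K$, define a graph $H_K$. Its nodes are the vectors $b\in\mathbb Z^V$ with at most $K+4$ nonzero entries, each at most $2d$ in absolute value. For every arc $a=(v,v')$ of the input graph and every $x\in\{1,\dots,d\}$, there is an arc of length $c_a(x)$ from $b$ to $b-x\chi_v+x\chi_{v'}$, provided both vectors are nodes. Let $b^0=d(\chi_s-\chi_t)$.

**Proposition 4.1.** *Every walk from $b^0$ to $0$ in $H_K$ yields an integer $s$–$t$ flow of value $d$ that costs at most the length of the walk. Every routing of cutwidth at most $K$ yields such a walk whose length is the cost of the routing.*

**Proof.** Given a walk, add up the amounts sent on each arc of $G$. The result is a flow of value $d$, and subadditivity bounds its cost by the length of the walk. Removing cycles does not increase the cost.

Given a routing, visit the nodes in an order that attains its cutwidth. At node $v$, process the links between $v$ and later nodes one at a time. Move the amount of each link from its first node to its last, one arc at a time.

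At any moment the nonzero entries are confined to $s$, $t$, $v$, the current position on the link, and at most $K$ later ends of links. Since the routing is acyclic, at most $d$ units enter or leave any node, so no entry exceeds $2d$ in absolute value. This is the required walk. □

**Theorem 4.1.** *Let $G$ be a directed graph with one source, one sink and integer demand $d$. Suppose every arc has a nondecreasing subadditive cost on $\{0,\dots,d\}$ that vanishes at 0 and is given by a table. For $0<\varepsilon\le1$, an integer flow of value $d$ and cost at most $(1+\varepsilon)Z^*$ can be found deterministically in time*
$$2^{(\log nd)^{2^{O(1/\varepsilon)}}}$$
*times a polynomial in the input length. The same holds for MFOC.*

**Proof.** Take $K$ to be the bound of Theorem 3.1. The graph $H_K$ has size $(nd)^{O(K)}$. By Proposition 4.1, a shortest path from $b^0$ to $0$ gives the required flow. For MFOC, the knapsack recursion computes the tables and the corresponding purchases in time polynomial in $d$ and the input length. □

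The shortest path linear program on $H_K$ also gives an approximate extended formulation.

**Corollary 4.1.** *For every $G,s,t,d$ and $0<\varepsilon\le1$ there is a linear program of size $2^{(\log nd)^{2^{O(1/\varepsilon)}}}$ whose constraints do not depend on the costs and whose objective coefficients are the values $c_a(x)$. For all costs as in Theorem 4.1, its optimal value lies between $Z^*$ and $(1+\varepsilon)Z^*$.*

**Remark 4.1.** Theorem 4.1 also covers undirected networks, the setting of [13]. Replace each edge by two opposite arcs; an acyclic flow uses at most one of them. Theorem 2.1 is proved only for directed networks.
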